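# Outcomes and Manipulations of Balanced Like under a Fixed Ordering: A SETH-Tight Bound and Hardness for Two Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Balanced Like mechanism allocates indivisible items online to $n$ agents. We study its complexity when the ordering of the items is known. Its expected outcomes were known to be #P-hard to compute, and to be computable in $O(m^n)$ steps for $m$ items. We compute them in time $(\lfloor n/2\rfloor+1)^{n-1}$ times a polynomial in the input size. Under the Strong Exponential Time Hypothesis, this factor cannot be replaced by $n^{(1-\epsilon)n}$, even with 0/1 utilities and at most two agents liking each item. The same bounds hold for evaluating a given strategic bid. By comparison, with general utilities and bids fixed in advance, deciding whether a profitable strategic bid exists is NP-complete with just two agents.

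## 1 Introduction

Resources must often be shared out before all of them are available. A food bank, for example, sends each donation to a charity soon after it comes in. Aleksandrov, Aziz, Gaspers and Walsh [2] analysed two mechanisms for this setting. The Like mechanism gives an item to a random agent who bids for it. The Balanced Like mechanism draws only among the bidders who hold the fewest items. Balancing makes each decision depend on the earlier ones. A chair may therefore struggle to tell an agent what to expect, even if the deliveries follow a known schedule. An agent may also gain by declining an item that they like.

Aleksandrov and Walsh [3] studied both issues. For a fixed ordering, they proved that exact outcomes of Balanced Like are #P-hard and that necessary outcomes are coNP-hard. They proved the same for the gain from a given insincere bid. Their reductions use an unbounded number of agents. On the positive side, a dynamic program takes $O(m^n)$ steps with $n$ agents and $m$ items [2], and it needs only two states per round if $n=2$ [3].

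Two questions remain. First, how does the cost of computing outcomes depend on $n$? The existence of fixed-parameter algorithms was left open in [3]. Second, how hard is it to *find* a profitable bid when there are few agents, so that each bid is easy to evaluate?

*Our contributions:* All our results concern Balanced Like and a fixed ordering. We show that at most $(\lfloor n/2\rfloor+1)^{n-1}$ states are possible after any round, however many items have arrived. Possible, necessary and exact outcomes are thus fixed-parameter tractable in $n$ (Theorem 1). We then show that the exponent is optimal. Under the Strong Exponential Time Hypothesis, none of these problems can be solved in time $n^{(1-\epsilon)n}$ times a polynomial, even with 0/1 utilities and at most two agents liking each item (Theorem 2). Both bounds carry over to the gain from a given bid (Theorem 3). Finally, with general utilities, deciding whether some bid vector beats sincere bidding is NP-complete for two agents (Theorem 4).

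## 2 Preliminaries

We use the fixed-ordering model of [3].

**Allocation instance:** An instance $\mathcal I=(A,O,U,o)$ consists of agents $a_1,\dots,a_n$, items $o_1,\dots,o_m$ that arrive in this order, and non-negative rational utilities $u_{ij}$ written in binary. Utilities are additive. Agent $a_i$ *likes* $o_j$ if $u_{ij}>0$. We write $|\mathcal I|$ for the length of the whole input.

**Mechanism:** The *load* of an agent is the number of items they hold. Balanced Like gives each item to an agent chosen uniformly among its bidders of least load. An item without bidders is discarded. A *run* is a sequence of such choices that has positive probability. A load vector is *reachable* after round $j$ if some run produces it from the first $j$ items.

**Bids and outcomes:** A sincere agent bids for exactly the items they like. We write $\bar u_i$ for the expected utility of $a_i$ when all agents are sincere. We write $\bar u_i(v)$ for it when $a_i$ uses the bid vector $v$ and the others are sincere. As in [3], $v$ is fixed before any item is allocated.

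**Computational complexity:** The Exponential Time Hypothesis (ETH) implies that 3-SAT on $N$ variables cannot be solved in time $2^{o(N)}$. The Strong Exponential Time Hypothesis (SETH) says that for every $\delta>0$ there is a $k$ such that $k$-SAT cannot be solved in time $O(2^{(1-\delta)N})$ [8]. The *exact cover problem* asks whether some of a given list of sets partition a ground set. It is NP-complete [9]. Logarithms are to base 2, and $\mathbf e_i$ is the $i$th unit vector.

Section 3 treats sincere agents and Section 4 treats strategic ones. Section 5 discusses related work.

## 3 Items Arriving from a Fixed Ordering

In this section all agents are sincere. The chair faces the following problems.

> **ExactUtility.** Input: $\mathcal I$, $a_i$. Output: $\bar u_i$.
>
> **NecessaryUtility.** Input: $\mathcal I$, $a_i$, $\tau\in\mathbb Q$. Question: is $\bar u_i\ge\tau$?
>
> **PossibleItem.** Input: $\mathcal I$, $a_i$, $o_j$. Question: does $a_i$ get $o_j$ with positive probability?

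### 3.1 Exact Outcomes

Let $F(n)=(\lfloor n/2\rfloor+1)^{n-1}$. Two agents can have very different loads. We show, however, that one agent has similar loads in any two runs. The reason is that the difference of two runs follows the greedy rule for the edge orientation game of Ajtai et al. [1]. The next lemma is the known bound for that rule. We prove it for completeness.

**Lemma 1.** *Let $d\in\mathbb Z^n$ be obtained from $0$ by steps $d\mapsto d+\mathbf e_i-\mathbf e_j$, each with $i\ne j$ and $d_i\le d_j$. Then every entry of $d$ has absolute value at most $\lfloor n/2\rfloor$.*

*Proof.* If $n$ is even, add an unused coordinate. This does not change $\lfloor n/2\rfloor$, so we may assume that $n$ is odd. Then $h(s)=s(n-s)/2$ is an integer for every integer $s$. Write $d(S)=\sum_{l\in S}d_l$. We show by induction that $d(S)\le h(|S|)$ for all $S$.

A step increases $d(S)$ only if $i\in S$ and $j\notin S$, and then by one. Suppose that such a set, of size $s$, has $d(S)=h(s)$ before the step. The bounds for $S\setminus\{i\}$ and $S\cup\{j\}$ give
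$$d_i\ge h(s)-h(s-1)>h(s+1)-h(s)\ge d_j,$$
a contradiction. So the bounds are preserved. The entries of $d$ sum to zero, and hence $-h(n-1)\le d_l\le h(1)$. Both $h(1)$ and $h(n-1)$ equal $\lfloor n/2\rfloor$. □

**Theorem 1.** *With $n$ agents, general utilities and the Balanced Like mechanism, at most $F(n)$ load vectors are reachable after any round. Problems ExactUtility, NecessaryUtility and PossibleItem can be solved in time $F(n)\cdot|\mathcal I|^{O(1)}$.*

*Proof.* Follow two runs with load vectors $x$ and $y$, and let $d=x-y$. This vector changes only when the first run gives an item to some $a_i$ and the second gives it to some $a_j\ne a_i$. Both agents bid for that item, so $x_i\le x_j$ and $y_j\le y_i$. Hence $d_i\le d_j$, and $d$ becomes $d+\mathbf e_i-\mathbf e_j$.

By Lemma 1, the load of each agent takes at most $\lfloor n/2\rfloor+1$ values after a given round. The total load is the same in all runs, so $n-1$ loads determine the last. This gives the bound $F(n)$.

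Now run the dynamic program of [2], storing only the reachable vectors and their probabilities in a search tree. Each vector has at most $n$ successors, and all probabilities are multiples of $(n!)^{-m}$. Summing over transitions gives the probability of each agent for each item. These probabilities answer all three problems. □

As $F(2)=2$, this includes the two-state bound of [3].

### 3.2 Possible and Necessary Outcomes

For a matching lower bound, almost every agent must store about $\log n$ bits in their load. We also need to read these bits repeatedly, although balancing tends to erase them. We do this through a small programming language.

A *program* has integer counters, all initially zero, and a fixed sequence of instructions without jumps. We write $x_i$ for the value of counter $i$. There are three kinds of instruction.

- $\mathrm{add}(i,c)$ adds the integer constant $c$ to $x_i$.
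- $\mathrm{move}(i,j,\theta)$, for $i\ne j$ and an integer $\theta$, moves one unit from $i$ to $j$ if $x_i-x_j>\theta$. It does nothing if $x_i-x_j<\theta$. If $x_i-x_j=\theta$, the move is *optional* and both results are possible.
- A *test* has the form $x_i\le c$ or $x_i\ge c$. Two tests express an equality.

A run *survives* if it passes all its tests. It *accepts* if it survives and ends with all counters at zero. A program is *balanced* if the constants in its add instructions sum to zero. We measure the size of a program with its constants written in unary.

**Lemma 2.** *Given a balanced program with $t$ counters, we can construct in polynomial time an instance with $t+3$ agents, 0/1 utilities and at most two agents liking each item. It has agents $f$ and $a^*$ such that:*

1. *$f$ gets the last item with positive probability iff the program has an accepting run;*
2. *the last item is liked by $f$ and $a^*$, and every other item liked by $a^*$ is liked by nobody else.*

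*Proof.* Take one agent per counter and two more agents $f$ and $g$. For each of these agents we maintain an integer offset $b_i$. It starts at zero and does not depend on the run. The *value* $x_i$ of the agent is their load minus $b_i$. To *pad* agent $i$, we release an item that only $i$ likes and increase $b_i$ by one. Padding changes no value.

For $\mathrm{add}(i,c)$, decrease $b_i$ by $c$. For $\mathrm{move}(i,j,\theta)$, pad $i$ or $j$ until $b_j-b_i=\theta$. The load of $i$ minus the load of $j$ is now $x_i-x_j-\theta$. Release an item liked by $i$ and $j$, and then increase $b_i$ by one. If $j$ gets the item, one unit of value has moved from $i$ to $j$. Otherwise no value has changed. This is the required behavior, including at a tie.

Implement the test $x_i\le c$ as $\mathrm{move}(i,f,c)$ and the test $x_i\ge c$ as $\mathrm{move}(g,i,-c)$. Then $x_f$ never decreases and $x_g$ never increases. While $x_f=x_g=0$, a test can be executed with no unit moving iff it is true.

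At the end, append the test $x_i\le0$ for every counter $i$. An accepting run of the program gives a run of the mechanism that ends with $x_f=0$. Conversely, suppose a run ends with $x_f=0$. Then all counters have value at most zero, and so does $g$. The values sum to zero because the program is balanced. So they are all zero, no unit moved in any test, and we have an accepting run.

Finally, note that $b_f\ge0$. Give a new agent $a^*$ exactly $b_f$ items that nobody else likes, and release a last item liked by $f$ and $a^*$. The load of $f$ is $b_f+x_f$, so $f$ can get this item iff $x_f=0$. All offsets are linear in the size of the program, so the number of items is polynomial. □

We next build three subroutines. Fix $K=2^\kappa\ge4$. Each subroutine has *helper* counters, which are zero when it is called and are reused between calls. All subroutines below can be constructed in time polynomial in $K$.

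**Lemma 3.** *There is a sequence $\mathrm{Share}(i,j)$ of moves and tests, with $2K+4$ helpers, that has the following properties.*

1. *Every surviving run preserves $x_i+x_j$, ends with $x_i,x_j\ge0$, and leaves all other counters as it found them.*
2. *If initially $x_i,x_j\ge0$ and $x_i+x_j<K$, then every pair of non-negative integers with this sum results from some surviving run.*

*Proof.* We use three smaller sequences of moves. For these we only need that certain runs exist.

*Level.* For a set $S$ of at most three counters, $\mathrm{Level}(S)$ has $3K^2$ rounds. Each round applies $\mathrm{move}(p,q,1)$ to all ordered pairs of distinct counters in $S$. Suppose the values on $S$ lie in $[-K,K]$ and have an integer mean. Decline all optional moves. Each move that occurs lowers the sum of squares by at least two, so in some round none occurs. From then on the values differ by at most one, and so they all equal the mean.

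*Ladder.* Start with $2K+1$ counters at zero. As long as two of them are equal, move a unit from one to the other. Each step increases the sum of squares by two, and the values stay in $[-K,K]$ by Lemma 1. So the process stops after $O(K^3)$ steps, with values exactly $-K,\dots,K$. Call $\lambda_s$ the counter that ends at $s$. Let Ladder be this fixed sequence of moves, each with $\theta=0$. Starting from zero, we can perform all of them or decline all of them. Thus, for either $\beta\in\{0,1\}$, Ladder can give every $\lambda_s$ the value $\beta s$.

*Pair.* The sequence $\mathrm{Pair}(p,q)$ repeats the following $\kappa$ times:
$$\mathrm{Ladder};\quad \mathrm{Level}\{p,\lambda_K\};\quad \mathrm{Level}\{q,\lambda_{-K}\};\quad \mathrm{Level}\{\lambda_s,\lambda_{-s}\}\ \text{ for }s=1,\dots,K.$$
Suppose all these counters start at zero. We claim that, for any integer $0\le z<K$, Pair can end with $(x_p,x_q)=(z,-z)$ and the ladder at zero.

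Write $z=\sum_{t<\kappa}\beta_t2^t$ in binary, and let $z_t=2^{\kappa-t}(z\bmod 2^t)$. Then $z_0=0$, $z_\kappa=z$ and $z_{t+1}=(z_t+\beta_tK)/2$. In repetition $t+1$, run Ladder with $\beta=\beta_t$. The next two calls can set $p$ and $\lambda_K$ to $z_{t+1}$, and $q$ and $\lambda_{-K}$ to $-z_{t+1}$. Each pair $\lambda_s,\lambda_{-s}$ then sums to zero and can be reset. The claim follows.

*Share.* With three more helpers $h_1,h_2,h_3$, let $\mathrm{Share}(i,j)$ be
$$\mathrm{Pair}(h_1,h_2);\ \ \mathrm{Level}\{i,j,h_2\};\ \ \mathrm{Pair}(i,h_2);\ \ \mathrm{Pair}(j,h_3);\ \ \mathrm{Level}\{h_1,h_2,h_3\},$$
followed by tests that all $2K+4$ helpers are zero and that $x_i,x_j\ge0$. Moves preserve the total value, which gives property 1.

For property 2, let $z=x_i+x_j$ and let $(y_i,y_j)$ be the desired pair. The first call can produce $(z,-z)$. The second can then set $i,j,h_2$ to zero. The next two can produce $(y_i,-y_i)$ and $(y_j,-y_j)$. The values of $h_1,h_2,h_3$ now sum to zero, so the last call can reset them. □

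We write $\mathrm{Pour}(i,j)$ for $\mathrm{Share}(i,j)$ followed by the test $x_i=0$. It transfers the whole value of $i$ to $j$. The next subroutine makes an all-or-nothing choice.

**Lemma 4.** *Let $w$ be an integer vector on the non-helper counters. Suppose its entries sum to zero and its positive entries sum to $W<K-1$. There is a balanced sequence $\mathrm{Option}(w)$, with five further helpers, that has the following properties.*

1. *Every surviving run from $x$ ends at $x$ or at $x+w$.*
2. *Suppose $0\le x_i<K-|w_i|$ on the support of $w$. Then some surviving run ends at $x$. If also $x_i+w_i\ge0$ on the support, some surviving run ends at $x+w$.*

*Proof.* Write $w=w^+-w^-$, where $w^+,w^-\ge0$ have disjoint supports. The new helpers are $t,c_+,c_-,s_+,s_-$. The sequence has four steps.

1. Add $w^+$ to the counters.
2. For each sign $\sigma$ and each $i$ with $w_i^\sigma>0$: $\mathrm{Share}(i,t)$; test $x_t\le w^\sigma_i$; $\mathrm{Pour}(t,c_\sigma)$.
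3. Do $\mathrm{add}(s_+,1)$ and $\mathrm{Share}(s_+,s_-)$. For each sign $\sigma$: $\mathrm{move}(s_\sigma,c_\sigma,1)$; test $x_{s_\sigma}=0$.
4. Do $\mathrm{Pour}(c_-,c_+)$ and $\mathrm{add}(c_+,-W-1)$, and test $x_{c_+}=0$.

The added constants sum to zero. Consider a surviving run. Step 2 takes between $0$ and $w_i^\sigma$ units from each counter $i$, and collects a total $Y_\sigma\in[0,W]$ in $c_\sigma$. After the Share in step 3, one of $s_+,s_-$ is 1 and the other is 0. The one that is 1, say $s_\sigma$, must lose its unit. This requires $1-Y_\sigma\ge1$, so $Y_\sigma=0$. The other move does nothing. Step 4 then forces $Y_++Y_-=W$. Hence step 2 removed exactly $w^+$ or exactly $w^-$. The net change is $0$ or $w$, and all helpers end at zero.

For property 2, remove $w^+$ or $w^-$, respectively, in step 2. In step 3, give the unit to the sign with $Y_\sigma=0$ and perform its optional move. Every call of Share has non-negative inputs with sum below $K$, so Lemma 3 allows these choices. □

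We can now read a counter without changing it. We use four more counters, called *tmp*, *key*, *yes* and *no*.

**Lemma 5.** *Let $R\ge2$, $2R<K$ and $Z\subseteq\{0,\dots,R-1\}$. There is a sequence $\mathrm{Read}(r,Z)$ whose added constants sum to 1 and which, when called with tmp and key at zero, has the following properties.*

1. *Every surviving run increases yes by one if $x_r\in Z$, and increases no by one otherwise. It leaves all other counters as it found them.*
2. *Some run survives if $0\le x_r<R$ and the values of yes and no lie in $[0,K-2]$.*

*Proof.* Let $c(z)$ be *yes* for $z\in Z$ and *no* otherwise. First do $\mathrm{Pour}(r,\mathit{tmp})$ and $\mathrm{add}(\mathit{key},1)$. Then, for $z=0,\dots,R-1$, call
$$\mathrm{Option}\big(z\,\mathbf e_r-z\,\mathbf e_{\mathit{tmp}}+\mathbf e_{c(z)}-\mathbf e_{\mathit{key}}\big).$$
Finally, test that *key* and *tmp* are zero.

The test on *key* forces exactly one of these vectors to be added. The test on *tmp* forces its index $z$ to be the original value of $r$. This proves property 1. Under the assumptions of property 2, Lemma 4 allows us to add this vector and decline the others. □

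**Reduction 1.** Fix $k$, and take a $k$-CNF formula on $N$ variables, with $N$ sufficiently large. Let $\rho=\lfloor\log N-3\log\log N\rfloor$ and $R=2^\rho$. Let $K$ be the least power of two greater than $\rho R$. We may assume that $\rho\ge2$ and $R>k$. The program is as follows.

- **Counters:** There are $G=\lceil N/\rho\rceil$ *registers*. Each variable is assigned its own position among the $\rho$ lowest binary digits of the registers. The registers form $\lceil G/\rho\rceil$ groups of size at most $\rho$, and each group has one *reservoir*. The subroutines use $2K+13$ further counters.
- **Guessing:** For each reservoir $s$, do $\mathrm{add}(s,\rho R)$ and then $\mathrm{Share}(s,r)$ for each register $r$ in its group.
- **Checking:** Process the clauses in turn. For each of the $\ell\le k$ literals of a clause, call $\mathrm{Read}(r,Z)$, where $r$ holds the variable and $Z$ consists of the values below $R$ that make the literal true. Then test $x_{\mathit{yes}}\ge1$, and do $\mathrm{Pour}(\mathit{no},\mathit{yes})$ and $\mathrm{add}(\mathit{yes},-\ell)$.
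- **Clearing:** Pour every register into its reservoir. Then do $\mathrm{add}(s,-\rho R)$ for each reservoir $s$.

The program is balanced. We turn it into an allocation instance by Lemma 2.

**Theorem 2.** *Consider the Balanced Like mechanism with 0/1 utilities and at most two agents liking each item. Under SETH, none of PossibleItem, NecessaryUtility and ExactUtility can be solved in time $n^{(1-\epsilon)n}\cdot|\mathcal I|^{O(1)}$ for any $\epsilon\in(0,1)$. Under ETH, none can be solved in time $n^{o(n)}\cdot|\mathcal I|^{O(1)}$.*

*Proof.* In an accepting run of the program, the register values after guessing define a truth assignment. By Lemma 5, every Read sees these same values. Each clause starts with *yes* and *no* at zero, so its test passes only if it has a true literal. Hence the formula is satisfiable.

Conversely, a satisfying assignment gives register values in $[0,R-1]$. The guessing phase can produce them by Lemma 3, since $\rho R<K$. The values of *yes* and *no* sum to at most $k\le K-2$, so the checking phase can survive. The clearing phase can then return every counter to zero.

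Thus $f$ gets the last item with probability $p>0$ iff the formula is satisfiable. Agent $a^*$ has expected utility $b_f+1-p$, which is at least $b_f+1$ iff the formula is unsatisfiable. So each of the three problems decides satisfiability.

The construction takes polynomial time. As $K\le2\rho R\le 2N/\log^2N$, the number of agents is
$$n=G+\lceil G/\rho\rceil+2K+16=(1+o(1))\,N/\log N.$$
Hence $n^n=2^{(1+o(1))N}$. The first running time would solve $k$-SAT in time $O(2^{(1-\epsilon/2)N})$ for every $k$. The second would solve 3-SAT in time $2^{o(N)}$. □

The corresponding statement about states needs no hypothesis.

**Observation 1.** *With $n$ agents and the Balanced Like mechanism, the largest possible number of load vectors reachable after one round is $n^{(1-o(1))n}$.*

*Proof.* Theorem 1 gives the upper bound. For the lower bound, fix $\delta\in(0,1)$ and apply Reduction 1 with $N=\lceil(1-\delta)n\log n\rceil$. For large $n$ it uses at most $n$ agents, and we add agents who like nothing. At least $R^G\ge2^N$ load vectors are reachable after the guessing phase. □

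## 4 Manipulations

We now let one agent be strategic. The first two problems below are from [3] and take the bid vector as input. The third asks whether a good bid vector exists.

> **ExactManipulation.** Input: $\mathcal I$, $a_i$, $v$. Output: $\bar u_i(v)-\bar u_i$.
>
> **NecessaryManipulation.** Input: $\mathcal I$, $a_i$, $v$, $\tau\in\mathbb Q$. Question: is $\bar u_i(v)-\bar u_i\ge\tau$?
>
> **ProfitableManipulation.** Input: $\mathcal I$, $a_i$. Question: is there a $v$ with $\bar u_i(v)>\bar u_i$?

### 4.1 The Case of $n$ Agents

**Theorem 3.** *With $n$ agents, general utilities and the Balanced Like mechanism, ExactManipulation and NecessaryManipulation can be solved in time $F(n)\cdot|\mathcal I|^{O(1)}$. The SETH and ETH lower bounds of Theorem 2 hold for both problems, under the same restrictions.*

*Proof.* The algorithm of Theorem 1 computes the item probabilities for any bids, so we run it twice. For the lower bounds, we argue as in [3, Theorem 6]. In Reduction 1, let $f$ withdraw only the bid for the last item. The gain is $-p$, which is non-negative iff the formula is unsatisfiable. □

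### 4.2 The Case of 2 Agents

With two agents and 0/1 utilities, Balanced Like is strategy-proof [2]. With two agents and general utilities, manipulation problems are described as easy in [3], on the basis of the two-state dynamic program. That argument applies to a given bid vector. We show that the conclusion does not extend to the search for one, unless P = NP.

Let $a_1$ be the manipulator. An item is *up* if only $a_1$ likes it, *down* if only $a_2$ likes it, and *shared* if both do. Let $D_t$ be the load of $a_1$ minus the load of $a_2$ after item $t$. A bid vector of $a_1$ is *normal* if it bids for all shared items and no down items. Such a vector is described by the set $J$ of up items that it takes. Sincere bidding is normal and takes all up items.

**Lemma 6.** *Take a non-empty sequence of up, down and shared items. Give each item $t$ a rational weight $\gamma_t\ge0$, and each up item a rational bonus $\pi_t$ of either sign. In polynomial time we can append shared items and choose utilities, consistent with the item types, such that some optimal bid vector is normal, and the expected utility of every normal vector is a common constant plus its* score
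$$\sum_t\gamma_t\,\mathbb E[D_t]+\sum_{t\in J}\pi_t.$$

*Proof.* Let there be $m_0$ items. Append $m_0$ shared items, so that $m=2m_0$. Under a normal vector, the appended items drive $D$ to zero, after which its distribution stays symmetric. Hence $\mathbb E[D_m]=0$.

Give the last item a positive weight greater than every $|\pi_t|$, and give the other appended items weight zero. This changes no score. Let $\Gamma_t=\sum_{s\ge t}\gamma_s$. Agent $a_1$ values a shared item $t$ at $2\Gamma_t>0$ and an up item $t$ at $\Gamma_t+\pi_t>0$. Agent $a_2$ values shared and down items at 1.

Consider a normal vector and let $\Delta_t=D_t-D_{t-1}$. A shared or down item gives $a_1$ the utility $\Gamma_t(\Delta_t+1)$. An up item gives $\Gamma_t\Delta_t$, plus $\pi_t$ if it is taken. Since $\sum_t\Gamma_t\Delta_t=\sum_t\gamma_tD_t$, the formula follows.

For optimality, compare two vectors $v$ and $v'$ that differ only in that $v$ bids for an item $t$ liked by $a_2$. Couple the two runs by using the same tie-breaking coin for each item. If $a_1$ does not get $t$ under $v$, the runs coincide. Otherwise, $D$ is larger by two under $v$ until the runs next allocate an item differently. That item has two bidders, and it goes to $a_1$ only under $v'$. Afterwards the runs coincide.

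So the extra bid either changes nothing, or gains $t$ and loses at most one later item with two bidders. Removing all bids for down items therefore does not hurt $a_1$. After that, adding a bid for a shared item does not hurt either, since the utilities $2\Gamma_t$ are non-increasing in $t$. □

We next encode an auxiliary optimization problem in the score. A *path* is an integer sequence $q_0=0,q_1,\dots,q_M$ with $q_k-q_{k-1}\in\{0,1,2\}$. The *top path* has $q_k=2k$. A *table* specifies a digit $d_k(q)\in\{0,1\}$ and integers $\alpha_k(q),\beta_k(q)$ for all $1\le k\le M$ and $0\le q\le2k$. The *value* of a path is
$$V=\sum_{k=1}^M\big(\alpha_k(q_k)P_{k-1}+\beta_k(q_k)\big),\qquad\text{where}\quad P_k=\sum_{l=1}^k4^{l-1}d_l(q_l).$$
The idea is to store $q_k$ in the size of $D$, and to store $P_k$ in the digits of a probability.

**Lemma 7.** *Given a table, we can construct in polynomial time an instance with two agents in which $a_1$ has a profitable manipulation iff some path has a greater value than the top path.*

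*Proof.* We describe items, weights and bonuses, and then apply Lemma 6. Each up item is either *optional* or *compulsory*. Each compulsory item gets a bonus exceeding twice a bound on the absolute total of all weight terms and optional bonuses. An optimal normal vector then takes all compulsory items. From now on we consider only such vectors, and we drop their common compulsory bonuses from the score.

*Caps.* We can shift $D$ by any integer, using compulsory items or down items. A *cap at $h$* consists of a shift by $-h$, one shared item, and a shift by $h-1$. It leaves $D$ unchanged if $D<h$. It lowers $D$ by two if $D>h$, and does so with probability $1/2$ if $D=h$. The weight of a cap means the weight of its last item. Weights that we do not specify are zero.

In *state* $(c,p)$, we have $D=c+2$ with probability $p$ and $D=c$ otherwise. Thus $\mathbb E[D]=c+2p$. We call $c$ the *base*. A cap at $h$ acts as follows:
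$$(c,p)\mapsto\begin{cases}(c,\,p)&\text{if }h>c+2,\\ (c,\,p/2)&\text{if }h=c+2,\\ (c-2,\,(p+1)/2)&\text{if }h=c,\\ (c-2,\,p)&\text{if }h<c.\end{cases}\tag{1}$$

*Items.* Let $L=16M+20$. Let $e_0(0)=0$, and let $e_k(q)=8q+2d_k(q)+2$ for $k\ge1$. Each $e_k$ is increasing in $q$ and at most $L-16$.

We begin with a cap at 0 and a shift by 2. This gives the state $(0,p_0)$ with $p_0=1/2$. Then come $M$ stages. Stage $k$ starts with $2L+e_{k-1}(2k-2)$ optional items. If the earlier stages are clean, we call stage $k$ *clean* when the base after its optional items is a multiple $Lq_k$ of $L$. We call $q_k$ its *level*. At any later point of the stage, $c(q)$ denotes the base that level $q$ would have at that point. The stage continues with four sweeps.

- **A.** For $q=2k-1,\dots,0$, in this order, cap at $Lq+3$.
- **B.** For each $q\in\{0,\dots,2k-1\}$, in an order chosen below, cap at $c(q)+3$.
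- **C.** For each $q\in\{0,\dots,2k\}$, in an order chosen below, cap at $c(q)+2-2d_k(q)$.
- **D.** For $q=0,\dots,2k$, cap at $c(q)$.

By induction over the caps, $c(q)$ stays in $[Lq-e_k(q),Lq]$. Indeed, as long as this holds, the bases of different levels are at least 16 apart. So the cap for $q$ lowers all higher levels by two and does not affect lower ones. By (1), it affects level $q$ itself only in sweep C, where it lowers the base by $2d_k(q)$, and in sweep D, where it lowers the base by two. A clean stage therefore ends in the state
$$\big(Lq_k-e_k(q_k),\ p_k\big),\qquad p_k=\frac{p_{k-1}+d_k(q_k)+2}{4}.\tag{2}$$
In particular, $p_k\ge1/2$, and $4^kp_k-P_k$ does not depend on the path.

Suppose the first $k-1$ stages are clean. Write $q'=q_{k-1}$, $p=p_{k-1}$ and $c_0=Lq'-e_{k-1}(q')$. The optional items can lead to any base $c$ with
$$c_0\le c\le L(q'+2)+e_{k-1}(2k-2)-e_{k-1}(q').$$
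This interval lies in $(-L,2kL]$. Its multiples of $L$ are exactly $Lq'$, $L(q'+1)$ and $L(q'+2)$. Hence the vectors with all stages clean realize exactly the paths. Sincere bidding is one of them, and it realizes the top path.

*Detecting an unclean stage.* Let $\varphi(c)$ be $2c/L$ minus the expected decrease of $D$ during sweep A, started from $(c,p)$. We claim that
$$\varphi(c)=0\ \text{ if $L$ divides $c$},\qquad \varphi(c)\le-2/L\ \text{ otherwise}.\tag{3}$$
This is clear for $c<0$, because caps never raise $D$. Otherwise write $c=Lq+t$ with $0\le t<L$. The caps above $Lq+3$ do nothing, and the $q$ caps below it each lower $D$ by two. If $t=0$, there is no other decrease.

If $t>0$, then $q<2k$, so the cap at $Lq+3$ is present. For $t\ge4$ it lowers $D$ by two, and $\varphi(c)=2t/L-2\le-2/L$. For $1\le t\le3$ it lowers the value $c+2$ with probability at least $1/2$. Its expected effect is then at least $p\ge1/2$, and $\varphi(c)\le6/L-1/2\le-2/L$. This proves (3).

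*Weights and bonuses for one stage.* Call an expression $\lambda p+\psi(q')$ a *remainder* if the number $\lambda$ and the function $\psi$ do not depend on the bids. Let $\tilde\alpha$ and $\tilde\beta$ be arbitrary rational-valued functions on $\{0,\dots,2k\}$. We arrange that a clean stage $k$ of level $q$ contributes
$$\tilde\alpha(q)\,p+\tilde\beta(q)+\text{a remainder}\tag{4}$$
to the score. We do this in three steps.

First, order sweep C as $q^0,\dots,q^{2k}$, with $\tilde\alpha$ non-decreasing. For $t<2k$, give the cap for $q^t$ the weight $\tilde\alpha(q^{t+1})-\tilde\alpha(q^t)\ge0$. At level $q$, the coefficient of $p$ in $\mathbb E[D]$ is 2 before the cap for $q$ and 1 after it. So this sweep contributes $(\tilde\alpha(q)+\text{const})\,p+\chi(q)$, for a function $\chi$ that we can compute. The function $\chi$ does not depend on the order of sweep B, since that sweep always ends with $c(q)=(L-4)q$.

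Second, let $\eta=\tilde\beta-\chi$. Let $C=\max_g(\eta(g+1)-\eta(g))$, and put $\omega_g=(C-\eta(g+1)+\eta(g))/2\ge0$ for $0\le g<2k$. Order sweep B by non-increasing $\omega_g$. Give each cap its own $\omega$ minus that of the next cap as its weight, and give the last cap its own $\omega$. The weights from the cap for $g$ to the end of the sweep then sum to $\omega_g$. With $\Omega=\max_g\omega_g$ and $\mu=\Omega(L-2)-C$, this sweep contributes
$$\Omega\big((L-2)q+2p\big)-2\sum_{g<q}\omega_g=\eta(q)-\eta(0)+\mu q+2\Omega p.$$
Give each optional item of the stage the bonus $-\mu/L$. As $Lq-c_0$ of them are taken, these bonuses cancel $\mu q$ up to a remainder. We now have (4).

Third, give the last cap of sweep A a positive integer weight $H_k$. Add $-H_k(1-2/L)$ to the bonus of each optional item of the stage. Call these the *guard terms*. Whether or not stage $k$ is clean, they sum to
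$$H_k\big(2p+(1-2/L)c_0+\varphi(c)\big).\tag{5}$$
For a clean stage this is a remainder, so (4) still holds.

*Combining the stages.* We treat the stages in the order $k=M,\dots,1$. Choose $\tilde\alpha$ and $\tilde\beta$ so that $\tilde\alpha(q_k)p_{k-1}+\tilde\beta(q_k)$ equals $\alpha_k(q_k)P_{k-1}+\beta_k(q_k)$ minus the remainder of stage $k+1$, if there is one. This is possible by (2), because $P_{k-1}$ is an affine function of $p_{k-1}$, and so is $p_k$ for each $q_k$. The remainder of stage 1 is a constant. So the score of a vector with all stages clean is a constant plus the value of its path.

Whatever the orders of the sweeps, the number of items is at most some explicit $\bar m=O(M^4)$, and $|D|\le\bar m$. Consider the non-guard terms of stage $k$ together with all terms of later stages. Let $X_k$ be $\bar m$ times the sum of their weights, plus the sum of the absolute values of their bonuses. Their total always lies in $[-X_k,X_k]$. We choose $H_k$ as the least integer above $LX_k$.

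Now suppose that stage $k$ is the first unclean stage of some vector. Replace its choices from stage $k$ onwards by any clean continuation. Earlier stages are unaffected. By (3) and (5), the guard terms of stage $k$ rise by at least $2H_k/L>2X_k$. The other terms fall by at most $2X_k$. So every optimal normal vector has all stages clean. As sincere bidding realizes the top path, the claimed equivalence follows from Lemma 6.

Finally, the numbers chosen at stage $k$ have the common denominator $(8L)^{M-k+1}$. Let $Y_k\ge1$ bound the absolute values of the numbers of later stages and of $4^M$ times the table entries. Then the numbers of stage $k$ are at most $M^{O(1)}Y_k$ in absolute value. Hence all numbers, including the compulsory bonuses, have polynomially many bits. □

It remains to show that the path problem is hard.

**Reduction 2.** Take an exact cover instance with sets $S_1,\dots,S_N\subseteq\{0,\dots,\nu-1\}$, where $N,\nu\ge1$. Define
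$$s_i=\sum_{x\in S_i}4^x,\qquad T=\sum_{x=0}^{\nu-1}4^x,\qquad h=\nu+3,\qquad B=4^h,\qquad \kappa_i=\sum_{t=0}^{2i}B^t.$$
We construct a table with $M=Nh+\nu$ stages. Stage $k=ih+1+x$ is *active* for $1\le i\le N$ and $0\le x<\nu$, and it belongs to *block* $i$. The other stages are *idle*. Square brackets denote indicators.

- **Idle stages:** All entries are zero, except that $\beta_1(q)=-\kappa_NT^2$ for all $q$.
- **Legal levels:** At the active stage $k=ih+1+x$, level $q$ is *legal* if $q-k\in\{-2,-1,1,2\}$. For such a level put $d=d_k(q)=|q-k|-1$, $\varepsilon=[q>k]$ and $y=4^{k-1}$, and let
$$\alpha_k(q)=-2(1-1/B)\,yd-[x=0]\cdot2B^{i-1}s_i\varepsilon,$$
$$\beta_k(q)=-(1-1/B)\,y^2d+2B^NTyd+2\kappa_{i-1}s_i4^x\varepsilon d-[x=0]\cdot\kappa_{i-1}s_i^2\varepsilon.$$
These are integers because $B$ divides $y$.
- **Other levels:** At an active stage, every other level has $d_k(q)=\alpha_k(q)=0$ and $\beta_k(q)=-Y$. Here $Y$ is one plus the sum of $4^M|\alpha|+|\beta|$ over all entries defined above. A path through such a level has value at most $-1$.
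- **Top path:** Finally, reset $\beta_M(2M)$ so that the top path has value exactly $-1$. No other path uses this level, and it is not legal because $M\ge5$.

**Lemma 8.** *Some path in this table has value greater than $-1$ iff there is an exact cover.*

*Proof.* Only paths that are legal at all active stages can have such a value, so we consider these. The difference $q_k-k$ changes by at most one per stage. It therefore keeps its sign within a block, and block $i$ determines a single bit $\varepsilon_i$. The digits of block $i$ determine the number
$$w_i=\sum_{x=0}^{\nu-1}4^x\,d_{ih+1+x}(q_{ih+1+x}).$$
At least three idle stages precede each block. Hence every choice of the bits $\varepsilon_i$ and of the digits is realized by some path.

Put $w_0=0$ and $Z_i=\sum_{l=0}^iB^lw_l$. Then $P_{ih}=Z_{i-1}$ and $P_M=Z_N$. Writing $d_k=d_k(q_k)$, we also have $P_M^2=\sum_k(2\cdot4^{k-1}d_kP_{k-1}+16^{k-1}d_k)$. Summing the table entries gives
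$$V=-\Big(1-\frac1B\Big)Z_N^2+2B^NTZ_N-\kappa_NT^2+\sum_{i=1}^NQ_i,\tag{6}$$
where $Q_i=\varepsilon_is_i\,(2\kappa_{i-1}w_i-2B^{i-1}Z_{i-1}-\kappa_{i-1}s_i)$.

Let $\sigma_{i-1}=w_i-\varepsilon_is_i$ for $1\le i\le N$, and let $\sigma_N=T$. Define $g_i(z)=2B^iZ_iz-\kappa_iz^2$. Using $Z_i=Z_{i-1}+B^iw_i$ and $\kappa_i-\kappa_{i-1}=B^{2i}+B^{2i-1}$, we get
$$\begin{aligned}g_{i-1}(\sigma_{i-1})-g_i(w_i)&=-2(B^i-B^{i-1})w_iZ_{i-1}-(B^{2i}-B^{2i-1})w_i^2+Q_i\\&=-(1-1/B)(Z_i^2-Z_{i-1}^2)+Q_i.\end{aligned}$$
Sum this over $i$, add $g_N(\sigma_N)$, and note that $g_0(w_0)=0$. Comparing with (6) yields
$$V=\sum_{i=0}^N\big(g_i(\sigma_i)-g_i(w_i)\big).\tag{7}$$

Let $\delta_i=\sigma_i-w_i$. Term $i$ of (7) equals $-B^{2i}\delta_i^2+E_i\delta_i$, where $E_0=0$ and, for $i\ge1$,
$$E_i=2B^iZ_{i-1}-(\kappa_i-B^{2i})(\sigma_i+w_i).$$
We have $Z_{i-1}\le2TB^{i-1}$, $\kappa_i-B^{2i}\le2B^{2i-1}$ and $|\sigma_i+w_i|\le2T$. So $|E_i|\le8TB^{2i-1}<B^{2i}$. Term $i$ is therefore zero if $\delta_i=0$, and a negative integer otherwise.

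It follows that $V>-1$ iff $w_i=w_{i-1}+\varepsilon_is_i$ for all $i\ge1$ and $w_N=T$. All these numbers have base-4 digits 0 or 1, so the additions have no carries. The equations thus say that the sets with $\varepsilon_i=1$ are disjoint, that $w_i$ encodes the union of those with index at most $i$, and that they cover the ground set. Such bits and digits exist iff there is an exact cover. □

**Theorem 4.** *With $n=2$ agents, general utilities and the Balanced Like mechanism, problem ProfitableManipulation is NP-complete. The same holds for every fixed $n\ge2$.*

*Proof.* A profitable bid vector is a certificate, and it can be checked in polynomial time by Theorem 3. Hardness for two agents follows from Lemmas 7 and 8. For larger $n$, add agents who like nothing. □

## 5 Related Work and Conclusion

For a fixed ordering, we showed that the cost of computing outcomes of Balanced Like, or the gain from a given bid, grows as $n^{(1-o(1))n}$ in the number of agents, with the lower bound assuming SETH. This replaces the $O(m^n)$ bound of [2] and sharpens the hardness results of [3], which is the closest earlier work. We also showed that, with general utilities, finding a profitable bid is hard for two agents. Computing pure Nash equilibria of Balanced Like was already known to be intractable in general [4], as was computing a best response for offline sequential allocation [6]. We know of no earlier hardness result for Balanced Like with both a fixed ordering and a fixed number of agents.

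Several of our tools come from elsewhere. Lemma 1, and the strategy of pairing equal values in Ladder, come from the edge orientation game [1]. A closely related process appears in [5]. Using a last item to detect a special run follows [3]. Packing logarithmically many Boolean variables into one object is standard in lower bounds of this order [10]. The value of a path generalizes the half-products of [7].

Two questions seem natural. The utilities in Theorem 4 have polynomially many bits, so the theorem leaves open whether profitable manipulation is hard with 0/1 utilities and a fixed number $n\ge3$ of agents. It would also be interesting to determine the exact maximum number of reachable load vectors.

## References

1. Ajtai, M., Aspnes, J., Naor, M., Rabani, Y., Schulman, L.J., Waarts, O.: Fairness in scheduling. Journal of Algorithms 29(2), 306–357 (1998)
2. Aleksandrov, M., Aziz, H., Gaspers, S., Walsh, T.: Online fair division: analysing a food bank problem. In: Proceedings of IJCAI 2015, 2540–2546. arXiv:1502.07571
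3. Aleksandrov, M., Walsh, T.: Expected outcomes and manipulations in online fair division. In: Proceedings of KI 2017, 29–43. arXiv:2006.15905
4. Aleksandrov, M., Walsh, T.: Pure Nash equilibria in online fair division. In: Proceedings of IJCAI 2017, 42–48
5. Anderson, R., Lovász, L., Shor, P., Spencer, J., Tardos, É., Winograd, S.: Disks, balls, and walls: analysis of a combinatorial game. American Mathematical Monthly 96(6), 481–493 (1989)
6. Aziz, H., Bouveret, S., Lang, J., Mackenzie, S.: Complexity of manipulating sequential allocation. In: Proceedings of AAAI 2017. arXiv:1602.06940
7. Badics, T., Boros, E.: Minimization of half-products. Mathematics of Operations Research 23(3), 649–660 (1998)
8. Impagliazzo, R., Paturi, R.: On the complexity of $k$-SAT. Journal of Computer and System Sciences 62(2), 367–375 (2001)
9. Karp, R.M.: Reducibility among combinatorial problems. In: Complexity of Computer Computations, 85–103. Plenum Press (1972)
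10. Lokshtanov, D., Marx, D., Saurabh, S.: Slightly superexponential parameterized problems. SIAM Journal on Computing 47(3), 675–702 (2018)
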